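\documentclass[11pt,fleqn]{article}

\usepackage{fullpage}
\usepackage{amsthm, amssymb, amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\sk}{\mathbf{sk}}
\DeclareMathOperator{\est}{\mathbf{est}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}

\title{The Sketching Complexity of Graph Cuts via Fourth Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Andoni, Krauthgamer and Woodruff determined, up to logarithmic factors, how much
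space is needed to estimate the cuts of an $n$-vertex graph within factor $1\pm\eps$.
Being correct on all cuts at once takes $\Omega(n/\eps^2)$ bits, and
$\Omega(n/\eps^2)$ edges if the sketch is a graph, whereas being correct on each
fixed cut takes only $\tO(n/\eps)$ bits. We give short proofs of both halves of
this result.

First, we derive the two lower bounds from Khintchine's inequality and the size of
a Hamming ball. The proof covers every $\eps\ge1/\sqrt n$ and yields the stronger
bound of $\Omega(n\eps^{-2}\log(2\eps^2n))$ bits.

We then obtain the upper bound by storing a spectral sparsifier of accuracy
$\sqrt\eps$ together with $O(n/\eps)$ random signed sums of the entries of its
normalized error matrix. The analysis is a single application of Chebyshev's
inequality. For edge weights in $[1,W]$ this sketch has
$O(n\eps^{-1}(\log n+\log\log W))$ bits, and it estimates the Laplacian quadratic
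form on any fixed real vector.
\end{abstract}

\section{Introduction}

The compression of graph cuts goes back to Bencz\'ur and Karger~\cite{BK96}.
They showed that every weighted graph $G=(V,E,w)$ on $n$ vertices has a
\emph{$(1+\eps)$-cut sparsifier} with $O(n\eps^{-2}\log n)$ edges, that is, a weighted
graph on $V$ in which every cut has the same weight as in $G$ up to factor $1\pm\eps$.
Spielman and Teng~\cite{ST11} introduced \emph{spectral sparsifiers}, which preserve the
entire Laplacian quadratic form. Spielman and Srivastava~\cite{SS11} obtained these with
$O(n\eps^{-2}\log n)$ edges by random sampling, and Batson, Spielman and
Srivastava~\cite{BSS12} removed the logarithm.

Andoni, Krauthgamer and Woodruff~\cite{AKW14} (see also the merged version~\cite{ACK16})
asked whether the factor $1/\eps^2$ is still needed when one may store an arbitrary data
structure. They found that it is needed if all cuts must be estimated simultaneously,
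and that it drops to $1/\eps$ if each cut need only be estimated with good probability.
Their lower bound is a reduction from a direct sum of Gap-Hamming-Distance problems, and
relies on an information-complexity bound for that problem. Their upper bound enumerates
the possible scales of the cut value, samples edges, groups them by weight, and recursively
splits each group along sparse cuts. A further reduction handles large weights.

Both halves have since been reproved. For the lower bound, the simplest proof we know is
by Carlson, Kolla, Srivastava and Trevisan~\cite{CKST19}, and gives
$\Omega(n\eps^{-2}\log n)$ bits when $\eps=\omega(n^{-1/4})$. They show that regular
bipartite graphs with very similar cuts share many edges, by constructing a vector
embedding and rounding it with a random hyperplane, and then apply the asymptotic
enumeration of regular graphs. For the upper bound, Jambulapati and Sidford~\cite{JS18}
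handle all Laplacian queries using expander decompositions and Cheeger's inequality, and
Chu et al.~\cite{CGP18} make the sketch a graph by adding short-cycle decompositions.
The simplest earlier construction we know is the recent one of Liu, Nguyen, Shah and
Woodruff~\cite{LNSW26}, for cut queries and polynomially bounded integer weights.
It needs no decomposition or sparsifier. Instead it hashes the edges into a grid of cells,
keeps a counter, an $\ell_1$-sampler and a Cauchy sketch for each vertex in each of its
cells, and estimates the cut weight that cancels in each cell's signed count.

\subsection{Our Contribution}

A \emph{sketch} of $G$ is a bit string from which an estimation algorithm, given
$S\subseteq V$, approximates the cut weight $w_G(S,\bar S)$ within factor $1\pm\eps$.
Following~\cite{AKW14}, a randomized sketch is ``for all'' if with constant probability
it is correct on every $S$, and ``for each'' if on every $S$ it is correct with constant
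probability. We reprove both halves of the main result of~\cite{AKW14} in their full
ranges of parameters.

\paragraph{Lower Bound.}
We show that a ``for all'' sketch needs $\Omega(n\eps^{-2}\log(2\eps^2n))$ bits and that
a cut sparsifier needs $\Omega(n/\eps^2)$ edges, for every $\eps\in[1/\sqrt n,1)$.
This implies Theorems~2.1 and~2.2 of~\cite{AKW14}, as well as the bound of~\cite{CKST19}
up to its constant. We keep the outline of~\cite{CKST19}, a rigidity lemma followed by
counting, but dispense with regular graphs, their enumeration, the embedding and the
rounding. The bound on edges comes directly from the same lemma, with no need to encode
a sparsifier in bits.

\paragraph{Upper Bound.}
We construct a ``for each'' sketch of $O(n\eps^{-1}(\log n+\log\log W))$ bits for weights
in $[1,W]$. This implies the bound $\tO(n\eps^{-1}\log\log W)$
of~\cite[Theorem~3.1]{AKW14}. The construction never partitions the vertices or the edges,
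has a single estimator, and treats all weights alike.

Like the sketch of~\cite{AKW14}, ours contains an ordinary sparsifier, which in our case
must be spectral. By the lower bound, a sparsifier alone cannot give the saving of $1/\eps$.
We quote~\cite{BSS12} for it, but the sampling argument recalled in
Appendix~\ref{sec:sampling} suffices for the theorem of~\cite{AKW14}.
Our concern is space only: we claim neither the near-linear running time of~\cite{JS18}
nor the streaming implementation of~\cite{LNSW26}.

\subsection{Techniques}

Both proofs rest on the inequality $\EX\ip{a}{z}^4\le3\norm{a}^4$ for a vector $z$ of
random signs.

\paragraph{Lower Bound.}
Suppose that a bipartite graph $G$ and a weighted graph $H$ have similar cuts, and let $D$
be the difference of their weight matrices between the two sides. For sign vectors $x,y$,
the number $x^\top Dy$ is a difference of two cut errors, so it is small. Choose $y$ at
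random and then choose the best $x$, much as the decoder in~\cite{AKW14} does.
By Khintchine's inequality, each row of $D$ contributes a constant times its Euclidean norm;
this is the classical argument for Littlewood's mixed-norm inequality~\cite{Lit30}.
Every edge of $G$ that is absent from $H$ puts an entry $1$ in $D$, so there are few such
edges. The argument only needs an upper bound on the degrees of one side. We can therefore
let each vertex of that side choose its neighbors independently, which makes the counting
immediate.

\paragraph{Upper Bound.}
A spectral sparsifier $H$ of accuracy $\delta$ costs $n/\delta^2$ words. In coordinates
where the Laplacian of $H$ is the identity, its error is a matrix $R$ whose $n$ eigenvalues
are at most $\delta$ in magnitude. Viewed as a vector with $n^2$ entries, $R$ therefore has
squared length at most $n\delta^2$. The error of $H$ on a unit query $y$ is the inner product
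of this vector with the unit vector $yy^\top$. The standard inner-product
sketch~\cite{AMS99,AGMS02} estimates it within $\pm\eps$ using $n\delta^2/\eps^2$ words.
Up to constants, the total is
\[
  \frac{n}{\delta^2}+\frac{n\delta^2}{\eps^2},
\]
and $\delta=\sqrt\eps$ makes both terms equal to $n/\eps$.

This change of coordinates is standard in sparsification~\cite{SS11,BSS12}.
A sparsifier of accuracy $\sqrt\eps$ also appears in~\cite{JS18}, where it turns an already
constructed Laplacian sketch into a sketch of the pseudoinverse. To our knowledge, obtaining
the Laplacian sketch itself by sketching the error of a sparsifier is new.

\section{Lower Bounds}
\label{sec:LB}

This section proves the following two theorems.%
\footnote{The theorem statements in~\cite{AKW14} print the range as
$\eps\in[1/n,1/\sqrt n]$. The intended range, given in their abstract and in~\cite{ACK16},
is $\eps>1/\sqrt n$. For smaller $\eps$, the case $\eps=1/\sqrt n$ gives $\Omega(n^2)$,
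which is matched by storing the graph.}
Throughout, $\log$ is to base $2$, and $\norm{\cdot}$ is the Euclidean norm.

\begin{theorem}\label{thm:sketchLB}
Let $n\ge2$ and $\eps\in[1/\sqrt n,1)$. Let $\sk$ and $\est$ be algorithms, possibly sharing
random bits, such that every unweighted graph $G$ on $[n]$ satisfies, with probability
at least $3/4$,
\[
  \est(S,\sk(G))\in(1\pm\eps)\,w_G(S,\bar S)\qquad\text{for all }S\subseteq[n].
\]
Then $\sk$ outputs $\Omega(n\eps^{-2}\log(2\eps^2n))$ bits in the worst case,
and in particular $\Omega(n/\eps^2)$ bits.
\end{theorem}

\begin{theorem}\label{thm:sparsifierLB}
Let $n\ge2$ and $\eps\in[1/\sqrt n,1)$. There is an unweighted $n$-vertex graph all of whose
$(1+\eps)$-cut sparsifiers, whether subgraphs or not, have $\Omega(n/\eps^2)$ edges.
\end{theorem}

We assume $n\ge256$, since otherwise both bounds are constants.

\subsection{Sketch-size lower bound}
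\label{sec:sketchLB}

The only tool is the next lemma, which is proved in Section~\ref{sec:rigidity}.

\begin{lemma}[Rigidity]\label{lem:rigidity}
Let $G$ be an unweighted bipartite graph with sides $A$ and $B$, in which every vertex of $A$
has degree at most $d$. Let $H$ be any weighted graph on $A\cup B$ such that
$\abs{w_G(S,\bar S)-w_H(S,\bar S)}\le\Delta$ for all $S$. Then at most $4\sqrt d\,\Delta$
edges of $G$ are absent from $H$.
\end{lemma}

Set $d:=\max\{1,\lfloor(16\eps)^{-2}\rfloor\}$ and $q:=\lfloor n/(2d)\rfloor$.
Since $d\le n/256$, we have $q\ge128$. Let $B\subset[n]$ consist of $d$ disjoint groups of
$q$ vertices each, and let $A$ be the remaining vertices, so $\abs{A}\ge n/2$.
Let $\calF$ be the family of bipartite graphs between $A$ and $B$ in which every vertex of $A$
has exactly one neighbor in each group. Each of these graphs has
\[
  N:=d\,\abs{A}\ge\frac{n}{1024\,\eps^2}
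\]
edges. It is specified by $N$ choices with $q$ options each, so $\abs{\calF}=q^N$.

\begin{proof}[Proof of Theorem~\ref{thm:sketchLB}]
By averaging, fix all random bits so that the algorithms are correct on every cut for at least
$\frac34q^N$ graphs in $\calF$. Call these graphs \emph{good}.

Two good graphs with the same sketch share at least $N/2$ edges. Indeed, their cut values are
within $\eps N$ of the same estimates, and hence within $2\eps N$ of each other.
If $\eps\le1/16$, then $\sqrt d\le1/(16\eps)$, and by Lemma~\ref{lem:rigidity} at most
$8\sqrt d\,\eps N\le N/2$ edges of one graph are absent from the other.
If $\eps>1/16$, then $d=1$ and the two graphs are even equal: an estimate is zero exactly when
the cut is empty, so they have the same connected components, and each component is a star
centered at its unique vertex of $B$.

A graph in $\calF$ that shares at least $N/2$ edges with a given one is specified by the set of
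shared edges and by at most $N/2$ further choices. Thus one sketch serves at most
$2^Nq^{N/2}\le q^{3N/4}$ good graphs. If all sketches have at most $m$ bits, then
\[
  2^{m+1}q^{3N/4}\ge\tfrac34q^N,\qquad\text{so}\qquad m\ge\tfrac14N\log q-2 .
\]
Finally, $q\ge n/(4d)\ge\eps^2n/4$ and $q\ge8$ together give $q^2\ge2\eps^2n$.
The term $-2$ is absorbed because $N\ge128$, and the theorem follows.
\end{proof}

\subsection{The rigidity lemma}
\label{sec:rigidity}

We need three standard facts about random signs, whose proof is recalled further below.
The third is Khintchine's inequality. The first two will be used in Section~\ref{sec:UB}.

\begin{claim}\label{cl:moments}
Let $z\in\pmo^p$ have uniform, $4$-wise independent coordinates, and let $a,b\in\R^p$. Then
\begin{enumerate}
\item[(i)] $\EX[\ip az\ip bz]=\ip ab$;
\item[(ii)] $\EX[\ip az^2\ip bz^2]\le3\norm a^2\norm b^2$;
\item[(iii)] $\EX\abs{\ip az}\ge\norm a/\sqrt3$.
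\end{enumerate}
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:rigidity}]
For $x\in\pmo^A$ and $y\in\pmo^B$, let $\cut(x,y)$ be the total weight of the edges whose
endpoints have different signs. Negating $y$ does not affect edges inside $A$ or inside $B$,
so in any weighted graph on $A\cup B$,
\[
  \cut(x,-y)-\cut(x,y)=\sum_{u\in A,\,v\in B}w(uv)\,x_uy_v .
\]
Hence the matrix $D\in\R^{A\times B}$ with entries $D_{uv}:=w_G(uv)-w_H(uv)$ satisfies
$x^\top Dy\le2\Delta$ for all $x,y$. Write $D_u$ for its row $u$. Taking $x_u$ to be the sign
of $\ip{D_u}y$ gives $\sum_u\abs{\ip{D_u}y}\le2\Delta$ for every~$y$.

Let $m_u\le d$ be the number of edges of $G$ at $u\in A$ that are absent from $H$.
Each of them gives an entry $1$ in $D_u$, so $\norm{D_u}\ge\sqrt{m_u}\ge m_u/\sqrt d$.
For uniformly random $y$, Claim~\ref{cl:moments}(iii) now yields
\[
  2\Delta\ \ge\ \sum_{u\in A}\EX\abs{\ip{D_u}y}
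  \ \ge\ \frac1{\sqrt3}\sum_{u\in A}\norm{D_u}
  \ \ge\ \frac1{\sqrt{3d}}\sum_{u\in A}m_u .
\]
The lemma follows since $2\sqrt3<4$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:moments}]
A monomial of degree at most four in $z$ has mean $1$ if all its exponents are even, and mean
$0$ otherwise. This gives (i), and also
$\EX\ip az^4=3\norm a^4-2\sum_ia_i^4\le3\norm a^4$. Then (ii) follows by Cauchy--Schwarz.
For (iii), put $X:=\ip az$ and apply H\"older's inequality:
\[
  \norm a^2=\EX X^2\le(\EX\abs X)^{2/3}(\EX X^4)^{1/3}
  \le(\EX\abs X)^{2/3}\,(3\norm a^4)^{1/3}. \qedhere
\]
\end{proof}

\subsection{Cut-sparsifiers lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:sparsifierLB}]
If $\eps\le1/16$, take any $G\in\calF$. By Lemma~\ref{lem:rigidity} with $\Delta=\eps N$,
a sparsifier of $G$ omits at most $4\sqrt d\,\eps N\le N/4$ of its edges, and so has at least
$3N/4=\Omega(n/\eps^2)$ edges. If $\eps>1/16$, take any connected graph. Its sparsifiers are
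connected, and so have at least $n-1=\Omega(n/\eps^2)$ edges.
\end{proof}

\section{Sketching Algorithm for Graph Cuts}
\label{sec:UB}

The Laplacian of $G=([n],E,w)$ is the symmetric matrix $L_G$ with
$x^\top L_Gx=\sum_{uv\in E}w(uv)(x_u-x_v)^2$. When $x$ is the indicator vector of $S$, this
equals $w_G(S,\bar S)$, so the following theorem covers cut queries.

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $\eps\in[1/n,1)$ and $W\ge4$. Every $n$-vertex graph $G$ with edge weights in
$[1,W]$ has a randomized sketch of $O(n\eps^{-1}(\log n+\log\log W))$ bits with the following
guarantee. For each $x\in\R^n$, with probability at least $9/10$, the estimate computed from
the sketch and $x$ lies in $(1\pm\eps)\,x^\top L_Gx$. No shared randomness is needed.
\end{theorem}

We write $M\preceq M'$ if $M'-M$ is positive semidefinite. We also treat matrices as vectors,
with inner product $\ip M{M'}=\sum_{u,v}M_{uv}M'_{uv}$ and norm $\norm M_F$. For symmetric $M$,
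the number $\norm M_F^2$ is the sum of the squared eigenvalues. For a Laplacian $L$, let
$L^{+/2}$ denote the pseudoinverse of $L^{1/2}$.

The next lemma just records the cost in bits of a spectral sparsifier.
It is proved in Section~\ref{sec:weights} by rounding the weights.

\begin{lemma}\label{lem:store}
For $G$ as above and $\delta\in[1/n,1)$, there is a weighted graph $H$ with
$L_G\preceq L_H\preceq(1+\delta)L_G$ that can be written down exactly in
$O(n\delta^{-2}(\log n+\log\log W))$ bits.
\end{lemma}

\subsection{Construction}

\paragraph{Sketching Algorithm.}
Take $H$ from Lemma~\ref{lem:store} with $\delta=\sqrt\eps$, and form its normalized error
\[
  R:=L_H^{+/2}(L_H-L_G)L_H^{+/2}.
\]
Let $k:=\lceil500\,n/\eps\rceil$, and draw matrices $Z_1,\ldots,Z_k\in\pmo^{n\times n}$ whose
$kn^2$ entries are uniform and $4$-wise independent. These are generated from a seed of
$O(\log n)$ bits.%
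\footnote{As usual, the seed is a uniformly random polynomial of degree at most $3$ over the
smallest field of characteristic $2$ with at least $kn^2$ elements. Each entry is assigned its
own field element, and its sign is given by the first bit of the value of the polynomial there.}
Store $H$, the seed, and the $k$ numbers
\[
  a_i:=\ip R{Z_i}\quad\text{rounded to the nearest multiple of }\eps/(4n).
\]

\paragraph{Estimation algorithm.}
On query $x$, compute $y:=L_H^{1/2}x$ and report
\[
  \norm y^2-\frac1k\sum_{i=1}^ka_i\cdot y^\top Z_i\,y .
\]

\subsection{Size and Correctness Guarantees}

The choice of $H$ gives $0\preceq L_H-L_G\preceq\sqrt\eps\,L_G\preceq\sqrt\eps\,L_H$.
This has two consequences. First, the eigenvalues of $R$ lie in $[0,\sqrt\eps]$, so
\begin{equation}\label{eq:frob}
  \norm R_F^2\le n\eps .
\end{equation}
Second, the symmetric matrix $L_H-L_G$ vanishes on the kernel of $L_H$, and therefore equals
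$L_H^{1/2}RL_H^{1/2}$. For any query $x$ and $y=L_H^{1/2}x$, it follows that
\begin{equation}\label{eq:identity}
  x^\top L_Gx=\norm y^2-\ip R{yy^\top}.
\end{equation}

We begin with the size. By~\eqref{eq:frob},
$\abs{\ip R{Z_i}}\le\norm R_F\norm{Z_i}_F\le n^{3/2}$. Since $\eps\ge1/n$, each $a_i$ fits in
$O(\log n)$ bits. There are $k=O(n/\eps)$ of them, and $H$ takes
$O(n\eps^{-1}(\log n+\log\log W))$ bits, so the size is as claimed.

For correctness, fix $x$ and let $X_i:=\ip R{Z_i}\ip{yy^\top}{Z_i}$. Neither $R$ nor $y$ depends
on the signs, and $\norm{yy^\top}_F=\norm y^2$. Thus Claim~\ref{cl:moments}(i),(ii)
and~\eqref{eq:frob} give
\[
  \EX X_i=\ip R{yy^\top},\qquad \Var X_i\le\EX X_i^2\le3n\eps\norm y^4 .
\]
The $X_i$ are pairwise uncorrelated, because $X_iX_j$ has degree four in the signs and so has the
same mean as under full independence. Their average therefore has variance at most
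$3n\eps\norm y^4/k\le\frac3{500}\eps^2\norm y^4$. By Chebyshev's inequality,
\[
  \Pr\Big[\,\Big|\frac1k\sum_{i=1}^kX_i-\ip R{yy^\top}\Big|>\frac\eps4\norm y^2\Big]
  \le\frac{48}{500}<\frac1{10}.
\]
(If $y=0$, the event is empty.) Since $\abs{y^\top Z_iy}\le n\norm y^2$, using the rounded
values $a_i$ moves the average by at most another $\frac\eps4\norm y^2$.
By~\eqref{eq:identity}, with probability at least $9/10$ the reported value differs from
$x^\top L_Gx$ by at most
\[
  \tfrac\eps2\norm y^2=\tfrac\eps2\,x^\top L_Hx\le\eps\,x^\top L_Gx .
\]
This proves Theorem~\ref{thm:upper}.

\section{Storing the Sparsifier for General Edge Weights}
\label{sec:weights}

It remains to prove Lemma~\ref{lem:store}, which is the only place where $W$ matters.
We start from the following published result.

\begin{theorem}[Batson, Spielman and Srivastava~\cite{BSS12}]\label{thm:BSS}
For every $n$-vertex graph $G$ with positive edge weights and every $\eta\in(0,1)$, there is a
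reweighted subgraph $H_0$ of $G$ with $O(n/\eta^2)$ edges such that
$L_G\preceq L_{H_0}\preceq(1+\eta)L_G$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:store}]
Apply Theorem~\ref{thm:BSS} with $\eta:=\delta/4$. Obtain $H$ by rounding each edge weight $h$ of
$H_0$ up to the nearest number $h'$ of the form $\eta(1+\eta)^j$ with $j\ge0$ an integer.
Then $h\le h'\le(1+\eta)h+\eta$. Every edge of $H_0$ has weight at least $1$ in $G$, so
\[
  L_G\preceq L_H\preceq(1+\eta)L_{H_0}+\eta L_G
  \preceq\big((1+\eta)^2+\eta\big)L_G\preceq(1+\delta)L_G .
\]
Each weight $h$ is at most a diagonal entry of $L_{H_0}\preceq2L_G$, hence at most $2nW$.
Its exponent is therefore $j=O(\eta^{-1}\log(nW/\eta))=O(n\log(nW))$. We store each of the
$O(n/\delta^2)$ edges as its two endpoints and its exponent, in $O(\log n+\log\log W)$ bits.
\end{proof}

{\small

}

\appendix

\section{Spectral Sparsifiers by Sampling}
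\label{sec:sampling}

For completeness we prove Theorem~\ref{thm:BSS} with $O(n\eta^{-2}\log n)$ edges. Using this
version multiplies the size in Theorem~\ref{thm:upper} by $O(\log n)$, which still gives the
$\tO(n\eps^{-1}\log\log W)$ bits of~\cite{AKW14}. The sampling scheme is that of~\cite{SS11}, and
the analysis is that of Ahlswede and Winter~\cite{AW02}. It uses the Golden--Thompson
inequality~\cite{Gol65,Tho65}, which states that $\tr e^{M+M'}\le\tr(e^Me^{M'})$ for real
symmetric matrices $M,M'$.

Assume that $G$ has an edge, and work in the image of $L_G$, of dimension $r\le n$. For an edge
$f$, let $b_f$ be the difference of the indicator vectors of its endpoints, and let
$v_f:=\sqrt{w(f)}\,L_G^{+/2}b_f$. Then $\sum_fv_fv_f^\top=I$, so the numbers $p_f:=\norm{v_f}^2/r$
sum to $1$. Sample $s$ edges independently from this distribution, and let $u_1,\ldots,u_s$ be the
corresponding unit vectors $v_f/\norm{v_f}$, so that $\EX[u_ju_j^\top]=I/r$.
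Put $M_j:=\sum_{i\le j}u_iu_i^\top$ and $\mu:=s/r$. For real $t$, the Golden--Thompson inequality gives
\[
  \EX\tr e^{tM_j}\le\EX\tr\Big(e^{tM_{j-1}}\big(I+(e^t-1)u_ju_j^\top\big)\Big)
  =\Big(1+\frac{e^t-1}r\Big)\,\EX\tr e^{tM_{j-1}} .
\]
Hence $\EX\tr e^{t(M_s-\mu I)}\le re^{\mu(e^t-1-t)}\le re^{\mu t^2}$ for $\abs t\le1$.
If some eigenvalue of $M_s$ lies outside $(1\pm\eta/3)\mu$, then this trace exceeds $e^{2\mu t^2}$
for $t=\eta/6$ or for $t=-\eta/6$. By Markov's inequality, that happens with probability at most
$2re^{-\mu\eta^2/36}$, which is at most $1/2$ for $s:=\lceil36\,r\eta^{-2}\ln(4r)\rceil$.

Fix a sample for which all eigenvalues lie in $(1\pm\eta/3)\mu$. Let each sampled copy of $f$
contribute weight $w(f)/((1-\eta/3)sp_f)$ to $H_0$. Then
$L_G^{+/2}L_{H_0}L_G^{+/2}=M_s/((1-\eta/3)\mu)$, whose eigenvalues lie between $1$ and
$(1+\eta/3)/(1-\eta/3)\le1+\eta$. As $H_0$ is a subgraph of $G$, its Laplacian vanishes on the
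kernel of $L_G$, and so $L_G\preceq L_{H_0}\preceq(1+\eta)L_G$.

\end{document}
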